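# An Elementary Proof of Proximal Identification of Active Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Hare says that, at a nondegenerate point of a prox-regular partly smooth set, a proximal subproblem with convergent data and a sufficiently large parameter identifies the active manifold after finitely many steps. We give a short proof of the full theorem directly from the definitions. It rests on the monotonicity of the projection onto a closed set. No earlier identification theorem, characterization of prox-regularity, or chart of the manifold is used.

**Key words:** Active Manifold, Finite Identification, Metric Projection, Prox-regular, Partly Smooth

**AMS Subject Classification:** Primary: 90C26, 49J52. Secondary: 65K05.

## 1 Introduction

Suppose an algorithm for minimizing a function over a closed set $S\subseteq\mathbf R^m$ produces points $x_k\to\bar x$ and gradient estimates $d_k\to\bar n$. One would like to recover from these data the smooth piece $\mathcal M$ of $S$ that is active at $\bar x$. Extending work of Al-Khayyal and Kyparisis [1], Hare [7] proposed the subproblem

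$$p_k\in\operatorname{argmin}_p\Big\{\langle d_k,p\rangle+\frac r2|p-x_k|^2 : p\in S\Big\}.\tag{1}$$

His main result [7, Thm 2.7] assumes that $S$ is prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$, and that $-\bar n$ lies in the relative interior of the normal cone $N_S(\bar x)$. It concludes that, if $r$ is large enough, then $p_k\in\mathcal M$ for all large $k$.

The argument in [7] uses two lemmas to show that $p_k\to\bar x$, writes down the optimality condition for (1), and leaves the identification itself to a theorem of Hare and Lewis [8, Thm 4.1]. Another treatment of that theorem appears in [5, Prop 9.4]. The shortest proof of it that we know is the recent one of Wu, Lee and Xie [11, Lem 3.5], which covers functions and $\mathcal C^1$ manifolds. For sets it runs as follows.

> Use the inverse function theorem to write $\mathcal M$ as a graph over its tangent space. If $p_k\notin\mathcal M$, pair $p_k$ with the point of $\mathcal M$ that has the same tangential coordinate, and let $u$ be a limiting direction of their differences. Perturb $-\bar n$ in the direction $u$, and approximate the result by normals at the paired points. Adding the quadratic prox-regularity inequalities at the two points gives a contradiction in the limit.

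In [7], prox-regularity means that nearest points are locally unique. This route to Hare's theorem therefore also needs the theorem of Poliquin, Rockafellar and Thibault [9] that derives the quadratic inequality from uniqueness.

We keep the perturbation of the normal vector found in [11], and claim no credit for it. (A related limiting argument appears in [4, Prop 3.16].) Our simplification is to remove the machinery around that step by working with nearest points throughout.

- We pair $p_k$ with any nearest point of $\mathcal M$. The direction $u$ is then normal to $\mathcal M$ by definition, so the graph representation and the inverse function theorem are not needed.
- We read (1) as a projection. Convergence of $p_k$ becomes continuity of the projection. Its monotonicity replaces the optimality condition for (1) and both quadratic inequalities.
- We need just one consequence of prox-regularity, and we obtain it from a single unconstrained minimization in place of [9].

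The link between identification and projections is already present in [8] and [5], and the statements of our two lemmas are classical. We prove both, so the argument below is complete as it stands.

The next subsection fixes notation. Section 2 proves the theorem (Theorem 2.4), and then deduces a more precise range for $r$ and the identification theorem of Hare and Lewis. Section 3 gives an example concerning the size of $r$.

### 1.1 Notation and Definitions

Our notation is that of [10]. A vector $v$ is a *regular normal* to a set $C$ at $q\in C$, written $v\in\hat N_C(q)$, if

$$\langle v,x-q\rangle\le o(|x-q|)\quad\text{as }x\to q\text{ in }C.$$

The *normal cone* $N_C(q)$ consists of all limits of vectors $v_k\in\hat N_C(q_k)$ with $q_k\to q$ in $C$. For a manifold it is the usual normal space. We write $\operatorname{rint}$ for the interior of a set relative to its affine hull.

The *projection* $\mathrm P_C(y)$ is the set of points of $C$ nearest to $y$. If $q\in\mathrm P_C(y)$ and $x\in C$, then expanding $|y-q|^2\le|y-x|^2$ gives $2\langle y-q,x-q\rangle\le|x-q|^2$. Hence

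$$q\in\mathrm P_C(y)\quad\Longrightarrow\quad y-q\in\hat N_C(q).\tag{2}$$

**Definition 1.1 (Prox-regular)** *A closed set $S\subseteq\mathbf R^m$ is* prox-regular *at $\bar x\in S$ if, for some $\delta>0$,*

$$\mathrm P_S(y)\text{ is a single point whenever }|y-\bar x|<3\delta.\tag{3}$$

## 2 Identification via Nearest Points

We use Lewis's notion of partial smoothness in the form given in [7, Def 2.1].

**Definition 2.1 (Partly smooth)** *Let $\mathcal M\subseteq S$ be a $\mathcal C^2$ manifold about a point $\bar x\in\mathcal M$. We call $S$* partly smooth *at $\bar x$ relative to $\mathcal M$ when*

(i) *$S$ contains a neighbourhood of $\bar x$ in $\mathcal M$;*

(ii) *$\hat N_S(q)=N_S(q)$ for all $q\in\mathcal M$ near $\bar x$;*

(iii) *$N_{\mathcal M}(\bar x)\subseteq N_S(\bar x)-N_S(\bar x)$; and*

(iv) *the restriction of $N_S$ to $\mathcal M$ is continuous at $\bar x$.*

Of the manifold structure we shall use only that $\mathcal M$ is locally closed at $\bar x$. Of the four conditions we use only (iii) and the following half of (iv): if $q_k\to\bar x$ in $\mathcal M$, then every $v\in N_S(\bar x)$ is a limit of vectors $v_k\in N_S(q_k)$.

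Our first lemma collects standard facts about an arbitrary nonempty closed set $S$ and its *Asplund function* [2],

$$\varphi(y):=\max_{p\in S}\Big\{\langle y,p\rangle-\tfrac12|p|^2\Big\}=\tfrac12|y|^2-\tfrac12\operatorname{dist}(y,S)^2.$$

**Lemma 2.2 (Projections)** *Let $S$ be nonempty and closed, and let $p\in\mathrm P_S(y)$ and $p'\in\mathrm P_S(y')$.*

(a) *We have $\langle y'-y,\,p'-p\rangle\ge0$.*

(b) *If $\mathrm P_S(y)=\{p\}$, then $p'\to p$ as $y'\to y$, and $\varphi$ is differentiable at $y$ with $\nabla\varphi(y)=p$.*

**Proof:** The maxima defining $\varphi(y)$ and $\varphi(y')$ are attained at $p$ and $p'$, so

$$\langle y'-y,p\rangle\le\varphi(y')-\varphi(y)\le\langle y'-y,p'\rangle.$$

This gives (a). As $y'\to y$ we have $|y'-p'|\to\operatorname{dist}(y,S)$, so $p'$ stays bounded and its cluster points lie in $\mathrm P_S(y)$. In case (b) this forces $p'\to p$. The two bounds above then differ by $o(|y'-y|)$, so $\nabla\varphi(y)=p$. □

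The statement of the second lemma goes back to Federer [6, Thm 4.8]; see also [9]. The proof is a local variant of the familiar use of $\varphi$ to show that a closed set in $\mathbf R^m$ with unique nearest points everywhere is convex (see [3]).

**Lemma 2.3 (Short normals project back)** *Let $S$ be closed and satisfy (3). If $q\in S$, $v\in N_S(q)$, $|q-\bar x|<\delta$ and $|v|<\delta$, then $\mathrm P_S(q+v)=\{q\}$.*

**Proof:** By Lemma 2.2(b), $\mathrm P_S$ is continuous on the ball in (3), so it suffices to treat $v\in\hat N_S(q)$. Translate so that $q=0$; then $\varphi\ge0=\varphi(0)$. For $t>0$, let $y_t$ minimize the continuous coercive function

$$\varphi(y)+\tfrac t2|y-v|^2 .$$

Comparison with $y=0$ gives $|y_t-v|\le|v|$, so $|y_t-\bar x|<3\delta$. Thus $y_t$ has a unique nearest point $s_t\in S$, and setting the gradient to zero gives

$$s_t=t(v-y_t).$$

In particular $s_t\to0$ as $t\downarrow0$. Since $0\in\mathrm P_S(0)$, Lemma 2.2(a) gives $\langle y_t,s_t\rangle\ge0$. As $v$ is a regular normal,

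$$|v-y_t|\,|s_t|=\langle v-y_t,s_t\rangle\le\langle v,s_t\rangle\le o(|s_t|).$$

Hence $y_t\to v$ (note that $y_t=v$ whenever $s_t=0$). By continuity, the projection of $v$ is $\lim s_t=0$. □

We can now prove Hare's theorem. The points $x_k$ need not lie in $S$, and $p_k$ may be any solution of the subproblem.

**Theorem 2.4 (Identification; [7, Thm 2.7])** *Let $S$ be prox-regular at $\bar x$, with $\delta$ as in (3), and partly smooth at $\bar x$ relative to $\mathcal M$. Let $-\bar n\in\operatorname{rint}N_S(\bar x)$, $x_k\to\bar x$ and $d_k\to\bar n$. If $r>|\bar n|/\delta$ and the points $p_k$ satisfy (1), then $p_k\in\mathcal M$ for all large $k$.*

**Proof:** Put $\bar v:=-\bar n/r$, so that $\bar v\in\operatorname{rint}N_S(\bar x)$ and $|\bar v|<\delta$. Completing the square in (1) shows that

$$p_k\in\mathrm P_S(z_k),\qquad\text{where } z_k:=x_k-d_k/r\to\bar x+\bar v.$$

Lemma 2.3 gives $\mathrm P_S(\bar x+\bar v)=\{\bar x\}$, so $p_k\to\bar x$ by Lemma 2.2(b).

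Suppose that $p_k\notin\mathcal M$ along a subsequence. As $\mathcal M$ is locally closed at $\bar x$, for large $k$ we may choose $q_k\in\mathrm P_{\mathcal M}(p_k)$. Then $q_k\to\bar x$, because $|q_k-p_k|\le|\bar x-p_k|$. Along a further subsequence,

$$u_k:=\frac{p_k-q_k}{|p_k-q_k|}\to u,$$

and the unit vector $u$ lies in $N_{\mathcal M}(\bar x)$ by (2).

By (iii), $u$ is parallel to the affine hull of $N_S(\bar x)$. So for some $\varepsilon>0$ the vector $\bar v+\varepsilon u$ lies in $N_S(\bar x)$ and has norm less than $\delta$. By (iv) it is a limit of vectors $v_k\in N_S(q_k)$, and Lemma 2.3 gives $q_k\in\mathrm P_S(q_k+v_k)$ for large $k$. Now Lemma 2.2(a) yields

$$0\le\langle z_k-(q_k+v_k),\,u_k\rangle\;\longrightarrow\;\langle-\varepsilon u,u\rangle=-\varepsilon,$$

a contradiction. □

If $S$ is convex, then (3) holds for every $\delta$, so every $r>0$ is allowed. This recovers [7, Cor 2.9].

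We end the section with two corollaries. The first shows that $r$ only has to be large enough for $\bar x$ to be the unique solution of the limiting subproblem.

**Corollary 2.5 (Range of the parameter)** *Theorem 2.4 remains true when the condition $r>|\bar n|/\delta$ is replaced by*

$$r>0\quad\text{and}\quad\mathrm P_S(\bar x-\bar n/r)=\{\bar x\}.\tag{4}$$

**Proof:** Lemma 2.2(b) again gives $p_k\to\bar x$. Fix $r'>\max\{r,|\bar n|/\delta\}$, and add $\frac{r'-r}{2}|p-p_k|^2$ to the objective in (1). The point $p_k$ remains a minimizer. Up to a constant, the new objective is

$$\langle d_k',p\rangle+\tfrac{r'}2|p-p_k|^2,\qquad\text{where } d_k':=d_k+r(p_k-x_k)\to\bar n.$$

Apply Theorem 2.4 with $(p_k,d_k',r')$ in place of $(x_k,d_k,r)$. □

The second is the identification result on which [7] relies. Here it comes out as a consequence.

**Corollary 2.6 (Hare and Lewis [8, Thm 4.1])** *Let $S$, $\mathcal M$, $\bar x$ and $\bar n$ be as in Theorem 2.4. If $x_k\to\bar x$ in $S$ and $\operatorname{dist}(-\bar n,N_S(x_k))\to0$, then $x_k\in\mathcal M$ for all large $k$.*

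**Proof:** Choose $d_k\to\bar n$ with $-d_k\in N_S(x_k)$, and fix $r>|\bar n|/\delta$. For large $k$, Lemma 2.3 gives $\mathrm P_S(x_k-d_k/r)=\{x_k\}$. So $p_k=x_k$ solves (1), and Theorem 2.4 applies. □

## 3 An Example

For nonconvex sets, condition (4) cannot be omitted.

**Example 3.1 (A two-point set)** Let $S=\{0,3\}\subset\mathbf R$, $\bar x=0$ and $\mathcal M=\{0\}$, and take $x_k=0$ and $d_k=\bar n=-2$. Since $N_S(0)=\mathbf R$, all hypotheses of Theorem 2.4 that do not involve $r$ hold. The solutions of (1) are the points of $\mathrm P_S(2/r)$.

Condition (4) holds exactly when $r>4/3$, and then $p_k=0\in\mathcal M$. When $0<r\le4/3$, the point $p_k=3\notin\mathcal M$ solves (1) for every $k$. □

The example also shows that a constant in the 2006 preprint [7] needs adjusting. At $r=1$, the condition $\mathrm P_S(\bar x-\bar n/(2r))=\{\bar x\}$ used in its proof holds, yet $p_k=3$. The bound $|p_k-x_k+d_k/(2r)|\le|d_k|/(2r)$ of [7, Lem 2.5] would here read $2\le1$. The statement of Hare's theorem is unaffected, since it asks only that $r$ be sufficiently large.
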